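\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sy}{\overline{\mathbf S}}
\newcommand{\Tw}{\overline{\mathbf U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The depolarising channel and the separability\\ of symmetric Werner states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much depolarising noise removes all entanglement from the equidistributed states on isotypical subspaces of the symmetric group. Let the channel $\rho\mapsto q\rho+(1-q)\eins/d$, $q\in[0,1]$, act on each system. We show that the outputs are fully separable for all Young frames and all numbers of systems if and only if $q\le q_d$, where $q_d=2/(d+1)-O(2^{-d})$ is an explicit algebraic number. The threshold is attained by the totally antisymmetric state of $d$ systems. If $d$ is fixed and one only requires that the trace distance to the fully separable states vanishes as the number of systems grows, uniformly in the frame, then the exact threshold is $1/\sqrt{d+1}$.
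\end{abstract}

\section{Introduction}
A state of $n$ systems of dimension $d$ is a symmetric Werner state if it commutes with all permutations and all unitaries $U^{\otimes n}$ \cite{werner,ckmr}. The extremal ones are the flat states $\pi_\lambda$ on the isotypical subspaces of the symmetric group. Motivated by entanglement transmission, N\"otzel \cite{noetzel} sent them through the depolarising channel $\cn_q$ and studied which isotypical subspaces carry the output. We ask about the entanglement of that output: for which $q$ is $\cn_q^{\otimes n}(\pi_\lambda)$ a mixture of product states, whatever $n$ and $\lambda$ are?

The only sufficient condition that we know from the literature and that covers all $n$ and $d$ is that the channel be entanglement breaking, which means $q\le1/(d+1)$ \cite{horodecki}. Channels with separable outputs are called entanglement annihilating \cite{mz}; see \cite{fmz} for multipartite depolarising noise. For two systems and arbitrary inputs, Lami and Huber \cite{lami-huber} proved that the threshold is $(1+\sqrt3)/(d+1+\sqrt3)$. The separable Werner states of two and three systems were described in \cite{werner,eggeling-werner}. For general $n$, separability of symmetric Werner states is tied to inequalities between immanants \cite{maassen}, and entanglement can be detected by semidefinite hierarchies \cite{hkmv} or spin squeezing inequalities \cite{vhet,vgt}. The robustness of genuinely multipartite entanglement of the totally antisymmetric state against white noise is studied in \cite{ctbk}.

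We answer the question for every $d$. The threshold is twice the entanglement breaking one, up to a correction that is exponentially small in $d$ (Theorem~\ref{all}). It comes from the exact threshold for full separability of a depolarised Slater determinant of $k$ particles (Theorem~\ref{slater}). The case $k=2$, which is all that qubits require, is contained in \cite{werner,lami-huber}, and $k=3$ can be extracted from \cite{eggeling-werner}. To our knowledge the general case is new. The method is to write the output as a signed mixture of words in a random orthonormal basis, with weights given by one-dimensional integrals. One of these weights is the value of an entanglement witness. Most of the work goes into showing that the others are nonnegative when this one vanishes. There is a single possible exception, at $k=4$, which a product of four qubit states absorbs.

For $d\ge3$ the threshold changes if $n$ is large and vanishing errors are allowed. All outputs are then within $O(n^{-1/2})$ of separable states up to $q=1/\sqrt{d+1}$, and not beyond (Theorem~\ref{large}). The negative half of this statement is a bounded version of the variance inequality of \cite{vhet}. The positive half shows that this one inequality already locates the threshold.

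\section{Notation}
The set of {\bf Young frames} with $n$ boxes and at most $d$ rows is $YF_{d,n}$. The row lengths $\lambda_1,\ldots,\lambda_d$ may be zero, and $[n]:=\{1,\ldots,n\}$. Throughout, $\hr=\cc^d$ with $d\ge2$ and standard basis $e_1,\ldots,e_d$. For $k\le d$, $Q_k$ projects onto $\cc^k=\mathrm{span}(e_1,\ldots,e_k)$. The {\bf maximally mixed state} is $\pi_\hr=\eins/d$, and $\tr_B$ is the {\bf partial trace} over the systems in $B$.

The {\bf symmetric group} acts on $\hr^{\otimes n}$ by $\mathbb B$. Schur--Weyl duality reads $\hr^{\otimes n}=\bigoplus_\lambda U^d_\lambda\otimes F_\lambda$. The projection onto the {\bf isotypical subspace} $U^d_\lambda\otimes F_\lambda$ is $P_\lambda$, and $\pi_\lambda:=P_\lambda/\tr\{P_\lambda\}$. The {\bf averages} over conjugation by $\mathbb B(\tau)$ and by $U^{\otimes n}$ are written $\Sy$ and $\Tw$, for any number of systems.

The {\bf Slater determinant} $\alpha_k$ is the pure state on $\hr^{\otimes k}$ given by $e_1\wedge\ldots\wedge e_k$, so that $\alpha_d=\pi_{(1^d)}$. If $\lambda$ has column lengths $k_1,\ldots,k_r$, we set
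\begin{align}\label{columns}
\hat\pi_\lambda:=\Sy(\alpha_{k_1}\otimes\ldots\otimes\alpha_{k_r}).
\end{align}
The product of the wedges is a highest weight vector of weight $\lambda$, hence of the form $v_\lambda\otimes w\in U^d_\lambda\otimes F_\lambda$. By Schur's lemma, $\hat\pi_\lambda$ is the flat state on the {\bf irreducible subspace} $v_\lambda\otimes F_\lambda$, and $\pi_\lambda=\Tw(\hat\pi_\lambda)$.

{\bf Separable} always means fully separable, that is, a nonnegative combination of tensor products of single-system states. This property is preserved by $\Sy$, by $\Tw$ and by completely positive maps on single systems. For a state $\rho$, $\delta(\rho)$ is the minimum of $\|\rho-\rho'\|_1$ over separable states $\rho'$.

The {\bf depolarising channel} is $\cn_q(A):=qA+(1-q)\tr\{A\}\pi_\hr$, $q\in[0,1]$. Its tensor powers commute with $\Sy$ and $\Tw$. Since $\cn_{qq'}=\cn_q\circ\cn_{q'}$, the quantity $\delta(\cn_q^{\otimes n}(\rho))$ is nondecreasing in $q$. For $q<1$ the channel is a positive multiple of
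\begin{align}\label{beta}
\Phi_d(A):=(1+\beta)A+\tr\{A\}\eins_{\cc^d},\qquad\text{where }\ q=\frac{1+\beta}{d+1+\beta}.
\end{align}

\section{Results and their proofs}
For $k\ge2$ let $\beta_k$ be the positive solution of
\begin{align}\label{equation}
(1+\beta)^{k+1}\bigl(k+1-(k-1)\beta\bigr)=(k+1)(1+\beta)^2+k(k-1)\beta.
\end{align}
By Lemma~\ref{root} below it exists, is unique and decreases with $k$. One has $\beta_2=\sqrt3$. Put
\begin{align*}
q_{k,d}:=\frac{1+\beta_k}{d+1+\beta_k},\qquad q_d:=q_{d,d}.
\end{align*}

\begin{theorem}\label{slater}
Let $2\le k\le d$. The state $\cn_q^{\otimes k}(\alpha_k)$ is separable if and only if $q\le q_{k,d}$. For $q>q_{k,d}$ it is distillable across the cut between any one system and the other $k-1$.
\end{theorem}

This yields the answer to our question.

\begin{theorem}\label{all}
For $d\ge2$ and $q\in[0,1]$ the following are equivalent.
\begin{enumerate}
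\item[(i)] $q\le q_d$.
\item[(ii)] $\cn_q^{\otimes n}(\hat\pi_\lambda)$ is separable for all $n$ and all $\lambda\in YF_{d,n}$.
\item[(iii)] $\cn_q^{\otimes n}(\pi_\lambda)$ is separable for all $n$ and all $\lambda\in YF_{d,n}$.
\end{enumerate}
Moreover, $\frac2{d+2}<q_d<\frac2{d+1}$ and $q_d=\frac2{d+1}-O(2^{-d})$.
\end{theorem}

The first values are $q_2=1/\sqrt3$, $q_3\approx0.464$, $q_4\approx0.384$ and $q_5\approx0.326$. Our last theorem concerns many systems.

\begin{theorem}\label{large}
Fix $d\ge2$ and let $\Delta_n(q):=\max_{\lambda\in YF_{d,n}}\delta(\cn_q^{\otimes n}(\pi_\lambda))$.
\begin{enumerate}
\item[(a)] If $q\le1/\sqrt{d+1}$, then $\Delta_n(q)\le C_d/\sqrt n$, where $C_d$ depends only on $d$.
\item[(b)] If $q>1/\sqrt{d+1}$, then $\liminf_{n\to\infty}\Delta_n(q)>0$.
\item[(c)] If $q>q_{2,d}=\frac{1+\sqrt3}{d+1+\sqrt3}$, then $\Delta_n(q)>0$ for all sufficiently large $n$.
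\end{enumerate}
\end{theorem}

\begin{remark}
By (c), exact separability requires $q=O(1/d)$ also when $n$ is large. For $d\ge3$ and $q_d<q\le q_{2,d}$ we do not decide whether $\Delta_n(q)=0$ for all large $n$.
\end{remark}

\begin{remark}
Statement (ii) does not extend to all irreducible subspaces, as the computation of Simon and Kempe \cite{simon-kempe} shows. The vector $e_1^{\otimes n}+e_2^{\otimes n}$ spans such a subspace. For even $n$, transposing half of the systems of its output gives a $2\times2$ principal submatrix whose diagonal and off-diagonal entries are in the ratio $2(2+\beta)^{n/2}:(1+\beta)^n$. For large $n$ this has a negative eigenvalue already at $\beta=1$, that is, at $q=2/(d+2)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{all}]
If $q\le q_d$, then $q\le q_{k,d}$ for $2\le k\le d$. By Theorem~\ref{slater}, each factor in (\ref{columns}) has a separable output, which gives (ii). Applying $\Tw$ gives (iii). Taking $\lambda=(1^d)$ in (iii) and using Theorem~\ref{slater} gives (i).

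Lemma~\ref{root} states that $1<\beta_d<\frac{d+1}{d-1}$. Under (\ref{beta}) these bounds correspond to $\frac2{d+2}$ and $\frac2{d+1}$. Dividing (\ref{equation}) by $(d-1)(1+\beta_d)^{d+1}$ shows that $\frac{d+1}{d-1}-\beta_d=O(d2^{-d})$, and the derivative of $q$ with respect to $\beta$ is at most $1/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slater}]
The state $\alpha_k$ is maximally entangled between the $k$-dimensional spaces $\bigwedge^{k-1}\cc^k$ and $\cc^k$. This settles $q=1$. By monotonicity in $q$ it remains to treat $\beta\ge\beta_k$. For $A$ supported on $\cc^k$, and with the same $\beta$ in both maps,
\begin{align*}
\Phi_k(A)=Q_k\Phi_d(A)Q_k,\qquad\Phi_d(A)=\Phi_k(A)+\frac{\tr\{\Phi_k(A)\}}{k+1+\beta}(\eins-Q_k).
\end{align*}
So $\Phi_k^{\otimes k}(\alpha_k)$ and $\Phi_d^{\otimes k}(\alpha_k)$ arise from each other by completely positive maps on single systems, and we may assume $d=k$.

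\emph{A decomposition.} For a word $x\in[k]^k$ let $|x\rangle=e_{x_1}\otimes\ldots\otimes e_{x_k}$. Its type $\mu(x)\in YF_{k,k}$ lists how often the $k$ letters occur. Define
\begin{align*}
I_\mu(\beta):=\int_0^1\prod_{i=1}^k\bigl(1-(-\beta)^{\mu_i}u\bigr)\,du,
\end{align*}
where each empty row contributes a factor $1-u$. We claim that
\begin{align}\label{decomposition}
\Phi_k^{\otimes k}(\alpha_k)=(k+1)\sum_{x\in[k]^k}I_{\mu(x)}(\beta)\,\Tw(|x\rangle\langle x|).
\end{align}
Both sides commute with all $U^{\otimes k}$, so they lie in the span of the $\mathbb B(\tau)$. It suffices to compare their traces against each $\mathbb B(\tau)$. Let $l_1,\ldots,l_c$ be the cycle lengths of $\tau$, fixed points included.

The left side equals $\sum_{S\subset[k]}(1+\beta)^{|S|}\tr_{S^c}\{\alpha_k\}\otimes\eins_{S^c}$. Tracing $S^c$ out of $\mathbb B(\tau)$ deletes the elements of $S^c$ from the cycles and gives a factor $k$ for each cycle that disappears. On the antisymmetric state $\tr_{S^c}\{\alpha_k\}$ the remaining permutation acts by its sign. The sum over $S$ therefore factorises, and a cycle of length $l$ contributes
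\begin{align*}
k+\sum_{j=1}^l\binom lj(1+\beta)^j(-1)^{j-1}=k+1-(-\beta)^l.
\end{align*}
On the right side, $\langle x|\mathbb B(\tau)|x\rangle$ is one if $x$ is constant on the cycles and zero otherwise. The integrand of $I_{\mu(x)}$ expands as $\sum_{A\subset[k]}(-u)^{|A|}(-\beta)^{|\{j:x_j\in A\}|}$. Summing the last factor over the words that are constant on cycles gives $R(|A|)$, where
\begin{align*}
R(s):=\prod_{i=1}^c\bigl(k-s+s(-\beta)^{l_i}\bigr).
\end{align*}
The polynomial $R$ has degree at most $k$, so its $(k+1)$-st finite difference vanishes. The right side thus yields
\begin{align*}
(k+1)\sum_{s=0}^k\binom ks\frac{(-1)^s}{s+1}R(s)=\sum_{s=0}^k(-1)^s\binom{k+1}{s+1}R(s)=R(-1).
\end{align*}
As $R(-1)=\prod_i(k+1-(-\beta)^{l_i})$, this proves (\ref{decomposition}).

\emph{The case $\beta>\beta_k$.} Let $W:=P_{(1^{k-1})}\otimes\eins-k\alpha_k$. This is the witness that corresponds to Fischer's inequality for Gram determinants, and it commutes with all $U^{\otimes k}$. If $x_1,\ldots,x_{k-1}$ are distinct and $x_k$ repeats one of them, then $\langle x|W|x\rangle=1/(k-1)!$. For all other words it is zero. By (\ref{decomposition}) and Lemma~\ref{root},
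\begin{align*}
\tr\{W\Phi_k^{\otimes k}(\alpha_k)\}=(k^3-k)\,I_{(2,1^{k-2})}(\beta)<0.
\end{align*}
After the first $k-1$ systems are projected onto $\bigwedge^{k-1}\cc^k$, the normalised state therefore has overlap larger than $1/k$ with $\alpha_k$. A state on $\cc^k\otimes\cc^k$ whose overlap with a maximally entangled state exceeds $1/k$ is distillable \cite{horodecki}, and in particular not separable. The other cuts follow by permutation invariance.

\emph{The case $\beta=\beta_k$.} If $k\ne4$, all weights in (\ref{decomposition}) are nonnegative by Lemma~\ref{positive}, and we are done. If $k=4$, the same holds for all weights other than $I_{(4)}$. Lemma~\ref{root} gives $\beta<3/2$, so
\begin{align*}
I_{(4)}=\frac{5-\beta^4}{20}>-\frac1{320},\qquad I_{(3,1)}\ge\frac13,\qquad I_{(2,2)}=\frac13-\frac{\beta^2}6+\frac{\beta^4}{30}\ge\frac18.
\end{align*}
There are $4$, $48$ and $36$ words of these types. Let $\xi_\mu$ be the average of $\Tw(|x\rangle\langle x|)$ over the words of type $\mu$. It suffices to show that $\frac92\xi_{(2,2)}+16\xi_{(3,1)}-\frac1{80}\xi_{(4)}$ is separable.

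Take pure states $\psi_1,\ldots,\psi_4$ on $\cc^2\subset\cc^4$ whose Bloch vectors form a regular tetrahedron, so that their inner products are $b_{ij}=-1/3$. Put $\zeta:=\Sy\,\Tw(\psi_1\otimes\ldots\otimes\psi_4)$. For any ordering of the four states, $\tr\{\psi_1\psi_2\}=1/3$ and
\begin{align*}
\mathrm{Re}\,\tr\{\psi_1\psi_2\psi_3\}&=\tfrac14(1+b_{12}+b_{13}+b_{23})=0,\\
\mathrm{Re}\,\tr\{\psi_1\psi_2\psi_3\psi_4\}&=\tfrac18\Bigl(1+\sum_{i<j}b_{ij}+b_{12}b_{34}-b_{13}b_{24}+b_{14}b_{23}\Bigr)=-\tfrac19.
\end{align*}
The traces against $\mathbb B(\tau)$ depend only on the class of $\tau$, and are as follows.
\begin{align*}
\begin{array}{c|ccccc}
&\mathrm{id}&(12)&(12)(34)&(123)&(1234)\\\hline
\xi_{(2,2)}&1&1/3&1/3&0&0\\
\xi_{(3,1)}&1&1/2&0&1/4&0\\
\xi_{(4)}&1&1&1&1&1\\
\zeta&1&1/3&1/9&0&-1/9
\end{array}
\end{align*}
Hence $6\xi_{(2,2)}+4\xi_{(3,1)}-\xi_{(4)}=9\zeta$. The operator in question is therefore $\frac9{80}\zeta$ plus positive multiples of $\xi_{(2,2)}$ and $\xi_{(3,1)}$, and it is separable.
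\end{proof}

We now supply the two lemmas on the integrals $I_\mu$.

\begin{lemma}\label{root}
For $k\ge2$, equation (\ref{equation}) has exactly one positive solution $\beta_k$. For $\beta>0$, the number $I_{(2,1^{k-2})}(\beta)$ has the sign of $\beta_k-\beta$. Furthermore,
\begin{align*}
1<\beta_{k+1}<\beta_k<\frac{k+1}{k-1},\qquad\beta_4<\frac32,\qquad\beta_k^k\le k+1\ \text{ for }k\ge5.
\end{align*}
\end{lemma}
\begin{proof}
We have $I_{(2,1^{k-2})}(\beta)=\int_0^1(1-u)(1+\beta u)^{k-2}(1-\beta^2u)\,du$. The substitution $v=1+\beta u$ shows that $(k^3-k)\beta^2$ times this integral is the left side of (\ref{equation}) minus the right side.

The integral has the sign of $1-\beta^2\bar u$, where $\bar u\in[1/3,1)$ is the mean of $u$ under the weight $(1-u)(1+\beta u)^{k-2}$. Raising $\beta$ multiplies the weight by a nondecreasing function of $u$, and raising $k$ multiplies it by a strictly increasing one. So $\beta^2\bar u$ increases strictly in both $\beta$ and $k$. This gives existence, uniqueness, the sign, and $1<\beta_{k+1}<\beta_k$. The right side of (\ref{equation}) is positive, so $\beta_k<\frac{k+1}{k-1}$.

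For $k=4$ the integral is $(30+20\beta-5\beta^2-10\beta^3-3\beta^4)/60$, which equals $-1/320$ at $\beta=3/2$. For $k=5$ and $\beta=10/7$, the left side of (\ref{equation}) is below $59$ and the right side is above $63$, so $\beta_5^5<(10/7)^5<6$. For $k=6$ and $\beta=11/8$ they are below $54$ and above $80$, so $\beta_6^6<(11/8)^6<7$. Finally, $(\frac{k+1}{k-1})^k=\exp(2k\,\mathrm{artanh}\frac1k)$ decreases in $k$, so $\beta_k^k<(4/3)^7<8$ for $k\ge7$.
\end{proof}

\begin{lemma}\label{positive}
Let $k\ge2$ and $\mu\in YF_{k,k}$, $\mu\ne(4)$. Then $I_\mu(\beta_k)\ge0$.
\end{lemma}
\begin{proof}
Write $\beta=\beta_k$ and
\begin{align*}
g_m(u):=(1-u)^{m-1}\bigl(1-(-\beta)^mu\bigr),\qquad f_m(u):=u(1-u)^{m-2}.
\end{align*}
The number of empty rows of $\mu$ is $\sum_{\mu_i>0}(\mu_i-1)$, so the integrand of $I_\mu$ is $\prod_{\mu_i>0}g_{\mu_i}$. It is nonnegative if all nonempty rows are odd, or if $\mu=(2,2)$. Since $I_{(2,1^{k-2})}=0$, this settles $k\le4$. From now on $k\ge5$, so that $\beta^k\le k+1$.

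\emph{Reduction to one even row.} For even $a,b\ge2$,
\begin{align*}
g_ag_b=g_{a+b}+(\beta^a-1)(\beta^b-1)f_{a+b}.
\end{align*}
Repeated use turns the integrand into a nonnegative combination of products of functions $g_m$ and $f_a$, $a\ge4$. In each product the indices add up to $k$, and at most one $g_m$ has an even index. Products without such a factor are nonnegative. Consider one that has a factor $g_m$ with $m$ even, and $j\ge0$ factors $f_a$.

The function $z:=(1-u)/(1+\beta u)$ decreases from $1$ to $0$. We have $f_a=f_4\,g_1^{a-4}z^{a-4}$ and, for odd $l$ with $3\le l\le k$,
\begin{align*}
g_l=g_1^l\cdot\bigl(z^l+c\,z^{l-1}(1-z)\bigr),\qquad c:=\frac{1+\beta^l}{1+\beta}.
\end{align*}
Here $c\le l$, because the convex function $l\mapsto1+\beta^l-l(1+\beta)$ vanishes at $1$ and is at most $k+2-2k<0$ at $k$. The last bracket has $z$-derivative $z^{l-2}((l-c)z+c(l-1)(1-z))\ge0$. So our product equals $h(u)\,w_{m,j}(u)\,(1-\beta^mu)$, where $h\ge0$ is nonincreasing and
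\begin{align*}
w_{m,j}(u):=u^j(1-u)^{m-1+2j}(1+\beta u)^r,\qquad r:=k-m-4j\ge0.
\end{align*}
Since $h(u)(1-\beta^mu)\ge h(\beta^{-m})(1-\beta^mu)$, it remains to show
\begin{align}\label{goal}
y_{m,j}:=\frac{\int_0^1w_{m,j}\,du}{\int_0^1u\,w_{m,j}\,du}\ge\beta^m.
\end{align}
Integrating the derivative of $u(1-u)w_{m,j}$ gives
\begin{align}\label{parts}
\int_0^1\Bigl((j+1)(1-u)-(m+2j)u+r\,\frac{\beta u(1-u)}{1+\beta u}\Bigr)w_{m,j}\,du=0.
\end{align}

\emph{The case $j\ge1$.} The bracket in (\ref{parts}) is concave in $u$. By Jensen's inequality it is nonnegative at the mean $u=1/y$, where $y=y_{m,j}>1$. That is,
\begin{align*}
(j+1)(y-1)+r\,\frac{\beta(y-1)}{y+\beta}\ge m+2j.
\end{align*}
The left side is nondecreasing in $y$ and $\beta$. If we insert $\frac{k+m}{k-m}$ for $y$ and $\frac{k+1}{k-1}$ for $\beta$, it becomes
\begin{align*}
\frac{2(j+1)m}{k-m}+\frac{rm(k+1)}{k^2-m}\le\frac{(4j+r)m}{k-m}=m.
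\end{align*}
Therefore $y_{m,j}>\frac{k+m}{k-m}\ge(\frac{k+1}{k-1})^m>\beta^m$, where the middle step is $\mathrm{artanh}\frac mk\ge m\,\mathrm{artanh}\frac1k$.

\emph{The case $j=0$.} We prove (\ref{goal}) for $y_m:=y_{m,0}$ and all $2\le m\le k$, even or odd. It holds at both ends: $y_2=\beta^2$ by Lemma~\ref{root}, and $y_k=k+1\ge\beta^k$. For $m<k$ we have $(1-u)w_{m,0}=(1+\beta u)w_{m+1,0}$. Dividing (\ref{parts}) by the integral of this function gives
\begin{align}\label{recursion}
\frac m{y_m-1}=1+\frac{(k-m)\beta}{y_{m+1}+\beta}.
\end{align}
Suppose that (\ref{goal}) fails somewhere, and let $a+1,\ldots,b$ be a maximal run of indices where it fails. Then $2\le a<b<k$. Define
\begin{align*}
\theta(s):=2s-k-\beta^s+(k+1)\beta^{-s}.
\end{align*}
For $s>0$ this equals $(\beta^s-\beta^{-s})\bigl(\frac s{\beta^s-1}-1-\frac{k-s}{\beta^s+1}\bigr)$. From $y_a\ge\beta^a$, $y_{a+1}<\beta^{a+1}$ and (\ref{recursion}) we get $\theta(a)>0$. From $y_b<\beta^b$ and $y_{b+1}\ge\beta^{b+1}$ we get $\theta(b)<0$. Also $\theta(0)=0$ and $\theta(k)=(k+1-\beta^k)(1+\beta^{-k})\ge0$. Thus $\theta'$ takes a positive, a negative and a positive value, in this order. This is impossible, since $\theta'(s)=2-(\beta^s+(k+1)\beta^{-s})\ln\beta$ is concave.
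\end{proof}

For Theorem~\ref{large} we replace columns by separable states with the same second moments, as in Lindeberg's proof of the central limit theorem. The next lemma bounds the cost of one replacement.

\begin{lemma}\label{hiding}
Let $\mathcal F$ be a finite set of states of full rank, each on one or more copies of $\hr$. Let $s\ge1$ be an integer, and let $D$ be an operator on $\hr^{\otimes N}$ with $\tr_B\{D\}=0$ whenever $N-|B|<s$. There is a constant $C$ such that every tensor product $\Omega$ of $r$ members of $\mathcal F$ satisfies
\begin{align*}
\|\Sy(D\otimes\Omega)\|_1\le C\,(r+1)^{-s/2}.
\end{align*}
\end{lemma}
\begin{proof}
By assumption, $D$ is a finite sum of product operators $A$, each with some number $j\ge s$ of traceless factors and identities elsewhere. Sort the permutations by where they send these $j$ positions. Then $\Sy(A\otimes\pi_\hr^{\otimes L})$ is an average of $\binom{N+L}j$ mutually orthogonal operators of Hilbert--Schmidt norm at most $\|A\|_2d^{-L/2}$. Its trace norm is thus at most $d^{N/2}\|A\|_2\binom{N+L}j^{-1/2}$, and
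\begin{align*}
\|\Sy(D\otimes\pi_\hr^{\otimes L})\|_1\le C'(L+1)^{-s/2}.
\end{align*}
For some $\varepsilon>0$, every member of $\mathcal F$ is a mixture of the maximally mixed state, with weight $\varepsilon$, and another state. So $\Omega$ is a mixture of states which, up to the order of the systems, have the form $\pi_\hr^{\otimes L}\otimes\Omega'$, with $L$ binomially distributed with parameters $r$ and $\varepsilon$. The map $\Sy$ contracts the trace norm and satisfies $\Sy(X\otimes\Omega')=\Sy(\Sy(X)\otimes\Omega')$. The norm in question is therefore at most $C'\,\mathbb E(L+1)^{-s/2}$. The Chernoff bound $\Pr(L\le\varepsilon r/2)\le e^{-\varepsilon r/8}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
(a) By monotonicity we may take $q=1/\sqrt{d+1}$. The states $\omega_k:=\cn_q^{\otimes k}(\alpha_k)$ have full rank. For a state $\rho$, let $\Sigma(\rho)$ be the sum of its marginals on all ordered pairs of systems. We first find an integer $M$, and for each $2\le k\le d$ a separable state $\omega_k'$ of full rank on $N=Mk$ systems, such that $\Sigma(\omega_k')=\Sigma(\omega_k^{\otimes M})$.

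Write $Q=Q_k$. Let $\mathbb F$ be the flip on $\cc^k\otimes\cc^k$, extended by zero, and let $Z:=\mathbb F-Q\otimes Q/k$. Both partial traces of $Z$ vanish, so $\cn_q^{\otimes2}(Z)=q^2Z$. The pair marginals of $\alpha_k$ are $\frac{Q\otimes Q}{k^2}-\frac Z{k(k-1)}$. With $\sigma:=\cn_q(Q/k)$ we obtain
\begin{align*}
\Sigma(\omega_k^{\otimes M})=N(N-1)\,\sigma\otimes\sigma-\frac M{d+1}Z.
\end{align*}
Let $\phi_k$ be the separable state in which $k$ systems carry the vectors of a Haar random orthonormal basis of $\cc^k$. Its pair marginals are $U(k)$-invariant and orthogonal to $\mathbb F$, so they equal $\frac{Q\otimes Q}{k^2}-\frac Z{k(k^2-1)}$.

For $k=d$ take $\omega_d':=\phi_d^{\otimes M}$, which has the required $\Sigma$. It has full rank because $\phi_d$ is a symmetric Werner state with $\tr\{P_\mu\phi_d\}=(\dim F_\mu)^2/d!>0$ for all $\mu\in YF_{d,d}$.

For $k<d$ we have $\sigma=p\,\frac Qk+(1-p)\frac{\eins-Q}{d-k}$ with $p=\frac kd+q\frac{d-k}d$. Here $p>\frac{k+1}{d+1}$, because $q>\frac1{d+1}$. Expand $\sigma^{\otimes N}$ accordingly. The number $H$ of factors $Q/k$ is binomial with parameters $N$ and $p$. In each term, replace $\lfloor H/k\rfloor$ disjoint $k$-tuples of these factors by $\phi_k$. The result is a separable state $\chi$ with
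\begin{align*}
\Sigma(\chi)=N(N-1)\,\sigma\otimes\sigma-\frac{\mathbb E\lfloor H/k\rfloor}{k+1}Z.
\end{align*}
Choose $M$ so large that $Mp-1>M\frac{k+1}{d+1}$ for all $2\le k<d$. As $\mathbb E\lfloor H/k\rfloor\ge Mp-1$, some $t\in(0,1)$ gives $\omega_k':=t\chi+(1-t)\sigma^{\otimes N}$ the required $\Sigma$. This state has full rank because $\sigma$ has.

Now $\cn_q^{\otimes n}(\hat\pi_\lambda)=\Sy(\omega_{k_1}\otimes\ldots\otimes\omega_{k_r})$. For each $k\ge2$, collect the factors $\omega_k$ into groups of $M$, and replace the groups one at a time by $\omega_k'$. Fewer than $Md$ factors with $k\ge2$ are left over. Replace these one at a time by maximally mixed states. The final state is separable.

To bound the error, use Lemma~\ref{hiding} with $\mathcal F$ consisting of $\pi_\hr$ and all $\omega_k,\omega_k'$. At every step there are at least $n/(Md)-1$ other factors. For a group, $D=\Sy(\omega_k^{\otimes M}-\omega_k')$ has vanishing pair marginals, so $s=3$ applies. For a leftover factor, $D=\omega_k-\pi_\hr^{\otimes k}$ is traceless, so $s=1$ applies. The total error is at most $n\cdot O(n^{-3/2})+Md\cdot O(n^{-1/2})$, with constants depending only on $d$. Applying $\Tw$ gives the same bound for $\pi_\lambda$.

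(b) Let $E_1,\ldots,E_{d^2-1}$ be an orthonormal basis of the traceless Hermitian operators on $\hr$. Let $J_a$ be the sum of $E_a$ over the $n$ systems, and let $K:=\sum_aJ_a^2$ be the Casimir operator of $SU(d)$. Since $\sum_aE_a^2=\frac{d^2-1}d\eins$, the variances of the $E_a$ in a single-system state $\sigma$ add up to $d-\tr\{\sigma^2\}\ge d-1$. This gives the inequality of \cite{vhet},
\begin{align}\label{squeezing}
\tr\{K\rho\}\ge n(d-1)\qquad\text{for separable states }\rho.
\end{align}
The channel multiplies the terms of $K$ that act on two different systems by $q^2$. So, for every state $\rho$,
\begin{align}\label{casimir}
\tr\{K\cn_q^{\otimes n}(\rho)\}=q^2\,\tr\{K\rho\}+(1-q^2)\,n\,\frac{d^2-1}d.
\end{align}
Choose $\lambda$ with row lengths that differ by at most one, and let $\rho_n:=\cn_q^{\otimes n}(\pi_\lambda)$. As an $SU(d)$-representation, $U^d_\lambda$ is an exterior power of $\hr$, so $\tr\{K\pi_\lambda\}$ is bounded in $n$. By (\ref{casimir}), $\tr\{K\rho_n\}/n\to d-1-\eta$, where $\eta>0$ because $q^2>\frac1{d+1}$.

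For $0<t\le1$ put $G:=\sum_a\bigl(\eins-\cos(tJ_a/\sqrt n)\bigr)$. Then $0\le G\le2d^2\eins$ and $G\le t^2K/(2n)$. In a product state, $J_a$ is a sum of independent variables $X_i\in[-1,1]$. With $X_i'$ an independent copy of $X_i$,
\begin{align*}
\bigl|\mathbb E\,e^{\mathrm itX_i/\sqrt n}\bigr|^2=\mathbb E\cos\frac{t(X_i-X_i')}{\sqrt n}\le1-\frac{t^2}n\mathrm{Var}(X_i)+\frac{t^4}{n^2}.
\end{align*}
So $\cos(tJ_a/\sqrt n)$ has expectation at most $\exp(-t^2v_a/2+t^4)$, where $v_a\in[0,1]$ is the average of the variances. Since $\sum_av_a\ge d-1$, every product state, and hence every separable state, gives $G$ an expectation of at least $\frac{t^2}2(d-1)-Ct^4$, with $C$ depending only on $d$. On the other hand, $\limsup_n\tr\{G\rho_n\}\le\frac{t^2}2(d-1-\eta)$. A small fixed $t$ now shows that $\liminf_n\delta(\rho_n)>0$.

(c) We may assume $q<1$, so that $\beta>\sqrt3$ in (\ref{beta}). Let $\lambda=(\lceil n/2\rceil,\lfloor n/2\rfloor)$ and $Q=Q_2$. Let $\mathcal M$ be the qubit depolarising channel with parameter $\tilde q:=\frac{1+\beta}{3+\beta}>1/\sqrt3$. Then
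\begin{align*}
Q\Phi_d(A)Q=(3+\beta)\,\mathcal M(QAQ)+2\,\tr\{(\eins-Q)A\}\,\frac Q2.
\end{align*}
Projecting every output system onto $\cc^2$ therefore leaves a qubit state proportional to
\begin{align}\label{filtered}
\sum_jp_j\Bigl(\frac2{3+\beta}\Bigr)^j\,\Sy\bigl(\mathcal M^{\otimes(n-j)}(\sigma_j)\otimes(Q/2)^{\otimes j}\bigr).
\end{align}
Here $p_j$ is the probability that measuring $\{Q,\eins-Q\}$ on each system of $\pi_\lambda$ gives the second outcome $j$ times, and $\sigma_j$ is the resulting state of the other systems.

By the branching rule, the multiplicity of $U^2_\mu$ in $U^d_\lambda$ is the number of semistandard tableaux of shape $\lambda/\mu$ with entries in $[d-2]$. The outcome $j$ selects the frames $\mu\subset\lambda$ with $n-j$ boxes. There are at most $j+1$ of them. Each has $\mu_1-\mu_2\le j+1$ and multiplicity at most $(j+1)^{2(d-2)}$. Hence $p_j\le(j+2)^{2d}p_0$, and the qubit operator $K$ has expectation $O((j+1)^2)$ in $\sigma_j$.

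It follows that the normalised weights in (\ref{filtered}) have a second moment bounded in $n$. By (\ref{casimir}) for qubits, $K$ has expectation $\frac32(1-\tilde q^2)n+O(1)$ in the projected state. For large $n$ this is less than $n$. By (\ref{squeezing}) the projected state is not separable, and so neither is $\cn_q^{\otimes n}(\pi_\lambda)$.
\end{proof}

\end{document}
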